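# A sharp variance–settling-time trade-off for antithetic control of gene expression at large set-point and fast annihilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Briat, Gupta and Khammash added a negative feedback to the antithetic integral controller and observed, for two feedback functions, that a smaller variance comes with slower settling. We ask whether a better shaped feedback function can escape this trade-off. For the gene expression network we answer the question in the limit of a large set-point, under a fast-annihilation condition that holds for any fixed integral gain and annihilation rate. Let $v$ be the protein Fano factor, $\tau$ an integral-square settling-time, $\theta$ the sensor gain, and $\Gamma=\gamma_r+\gamma_p$ the sum of the mRNA and protein degradation rates. For arbitrary bounded static feedback functions, all finite limits of $(v,\tau)$ satisfy
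$$\Big(v-\frac{\gamma_p}{\Gamma}\Big)\Big(\tau-\frac1\Gamma\Big)\ge\frac1\theta+\frac{\gamma_p}{\Gamma^2},$$
and the bound is sharp at every $\tau>1/\Gamma$. No moment closure is used. If all variances are of the order of the set-point, the known closure formula, evaluated at effective gains, is an asymptotic lower bound on the covariance matrix. Under the same variance assumption, the trade-off inequality extends to a class of bimolecular networks. Finally, we construct controllers with slow annihilation that violate the bound, so the fast-annihilation condition cannot be dropped.

## Author summary

An integral controller holds the mean level of a protein at a set-point, and a second feedback loop can reduce the fluctuations around that mean. The response curve of this second loop could be gentle, steep or even non-monotone. We show that, when molecules are abundant and the two controller species annihilate quickly, all response curves obey one explicit law relating precision to speed. A steep linear curve comes arbitrarily close to the limit set by this law. Slowing down the annihilation, which is usually thought of as an imperfection, makes it possible to go beyond that limit.

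## Introduction

The antithetic integral controller [1] gives robust perfect adaptation of the mean in stochastic reaction networks. In [2], Briat, Gupta and Khammash combined it with an ON/OFF or a Hill feedback in order to reduce the variance. They derived an approximate variance formula by moment closure, and their simulations showed a trade-off between variance and settling-time. The feedback function enters their formula through a single number, so the formula cannot tell whether the shape of this function matters. This leads to our question: *what is the best trade-off over all feedback functions?*

Later work describes many other compromises between speed, robustness, noise and information in antithetic controllers [3–6]. Its analytical results rest mainly on linearization, moment closure or the linear noise approximation, none of which covers an arbitrarily steep or irregular feedback. Bounds for arbitrary feedback are known in other settings. Those of Lestas, Vinnicombe and Paulsson [7] come from a noisy signalling step, whereas the feedback here reads the protein count exactly. Anderson [8, 9], making rigorous and extending an argument of Ripsman, Kell and Hilfinger, bounded a weighted sum of Fano factors in networks with linear degradation. That class does not contain the annihilation reaction, and the bound does not involve a settling-time.

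We determine the optimal trade-off for gene expression at large set-point and fast annihilation. As in [8], the starting point is that the stationary entropy does not change. We combine this with a Cramér–Rao argument, a pairing familiar for diffusions [10]. The main obstacle is the annihilation reaction, which has to be removed from the entropy balance without any regularity assumption on the feedback. Sharpness also requires a global stability proof for high-gain controllers with nonnegative propensities. All proofs are in the Supplementary Information (SI).

### Reaction networks

The controlled network has species $\boldsymbol X_1,\dots,\boldsymbol X_d$ and mass-action reactions with at most two reactant molecules. Reaction $j$ has propensity $\lambda_j$ and stoichiometric vector $\zeta_j$. We write $\Delta_jf$ for the change in a function $f$ of the state when reaction $j$ fires, and $L=\sum_j\lambda_j\Delta_j$ for the generator. The main example is the gene expression network
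$$\boldsymbol X_1\xrightarrow{k_p}\boldsymbol X_1+\boldsymbol X_2,\qquad \boldsymbol X_1\xrightarrow{\gamma_r}\emptyset,\qquad \boldsymbol X_2\xrightarrow{\gamma_p}\emptyset, \tag{1}$$
in which the mRNA $\boldsymbol X_1$ is produced by the controller and the protein $\boldsymbol X_2$ is regulated.

### Antithetic integral control with a feedback function

The controller of [2] regulates a species $\boldsymbol X_\ell$, where we take $\ell\ne1$. It consists of the reactions
$$\underbrace{\emptyset\xrightarrow{\mu}\boldsymbol Z_1}_{\text{reference}},\quad \underbrace{\emptyset\xrightarrow{\theta X_\ell}\boldsymbol Z_2}_{\text{measurement}},\quad \underbrace{\boldsymbol Z_1+\boldsymbol Z_2\xrightarrow{\eta}\emptyset}_{\text{annihilation}},\quad \underbrace{\emptyset\xrightarrow{u}\boldsymbol X_1}_{\text{actuation}},\qquad u=kZ_1+F(X_\ell).$$
Here $F:\mathbb Z_{\ge0}\to[0,\infty)$ is any bounded function. Every nonincreasing function is allowed, but monotonicity is not required.

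The closed loop is *admissible* if it has a stationary distribution $\pi$, supported on one irreducible class, with finite second moments. Expectations refer to $\pi$ unless an initial state is shown. We put
$$m=\mu/\theta,\qquad Z=Z_1-Z_2,\qquad v=\operatorname{Var}(X_\ell)/m.$$

All limits are taken along sequences of admissible loops with $m\to\infty$ and $\theta$ fixed. The parameters $k,\eta$ and the function $F$ may depend on $m$, and no uniform bound on $F$ or its slope is imposed. We speak of *fast annihilation* when
$$\frac{(1+k)^4}{\eta\mu}\longrightarrow0. \tag{2}$$
This holds for any fixed $k,\eta>0$.

### Settling-time

Starting from a state $x$, the tracking error that the mean has still to accumulate after time $t$ is
$$A_t(x)=\theta\int_t^\infty\big(\mathbb E_x[X_\ell(s)]-m\big)\,ds .$$
One extra firing of reaction $j$ changes this quantity by $\Delta_jA_t$. We weight each such perturbation by its stationary frequency and define
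$$\mathcal E(t)=\sum_j\mathbb E\big[\lambda_j(\Delta_jA_t)^2\big],\qquad \tau=\frac{2}{\mathcal E(0)}\int_0^\infty\mathcal E(t)\,dt,$$
where the sum runs over all reactions of the closed loop. This is an integral-square measure of the duration of a transient. If the responses decay as $e^{-t/T}$, then $\tau=T$. If $\mathcal E(t)\le\mathcal E(0)e^{-2t/T}$, then $\tau\le T$. It describes recovery during stationary operation, whereas the simulations in [2] measure the start-up transient.

## Results

### An invariant for the settling-time

Every admissible loop satisfies $\mathbb E X_\ell=m$ and $\operatorname{Cov}(X_\ell,Z)=m$; see [1, 2]. The settling-time obeys an identity of the same kind.

**Proposition 1.** *Every admissible loop satisfies $\tau=\operatorname{Var}(Z)/\mu$.*

Consequently, the covariance matrix of $(X_\ell,Z)$ is exactly
$$m\begin{bmatrix}v&1\\1&\theta\tau\end{bmatrix}. \tag{3}$$

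### An inequality for the stationary covariance

Let $\Sigma$ be the covariance matrix of $(X,Z)$. Let $Q=\sum_j\mathbb E[\lambda_j]\zeta_j\zeta_j^T$, with the closed-loop stoichiometric vectors written in these coordinates.

**Theorem 2.** *Fix a network in which $\boldsymbol X_1$ is not a reactant of any bimolecular reaction. Let its reactions of order $0,1,2$ have rate constants of the form $\rho_jm$, $\rho_j$, $\rho_j/m$, with fixed $\rho_j$. Assume (2) and*
$$\mathbb EX/m\to\bar x\in(0,\infty)^d,\qquad \Sigma/m\to\bar\Sigma,\qquad Q/m\to\bar Q\succ0 .$$
*Let $-\Gamma$ be the trace of the Jacobian at $\bar x$ of the open-loop deterministic rate equations. Then $\bar\Sigma$ is invertible and*
$$\operatorname{tr}(\bar Q\bar\Sigma^{-1})\le2\Gamma. \tag{4}$$
*With $q=\bar Q_{\ell\ell}/2$, the limits $\bar v,\bar\tau$ of $v,\tau$ satisfy $\bar\tau>1/\Gamma$ and*
$$\Big(\bar v-\frac q\Gamma\Big)\Big(\bar\tau-\frac1\Gamma\Big)\ge\frac1\theta+\frac q{\Gamma^2}. \tag{5}$$

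### Connection to deterministic proportional-integral control

For network (1), the closure of [2] approximates $\Sigma$ by the solution $\Sigma^{\rm cl}(\beta,k)$ of
$$R\Sigma^{\rm cl}+\Sigma^{\rm cl}R^T+Q=0,\qquad R=R(\beta,k)=\begin{bmatrix}-\gamma_r&-\beta&k\\k_p&-\gamma_p&0\\0&-\theta&0\end{bmatrix}. \tag{6}$$
Here $Q=2m\operatorname{diag}(\gamma_r\gamma_p/k_p,\gamma_p,\theta)$, and $R$ is the matrix of a linear proportional-integral loop. The gains move the poles of this loop but cannot change their sum, which is $-\Gamma$. Multiplying (6) by $(\Sigma^{\rm cl})^{-1}$ and taking traces gives equality in (4). Theorem 2 shows that this constraint survives, as an inequality, under nonlinear feedback.

### Example - Gene expression network

For network (1) no assumption on the mRNA variance is needed, and the bound is sharp. Near-optimal designs use an ON/OFF feedback whose threshold lies above the set-point:
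$$F(x)=\beta\max\{0,(1+\kappa)m-x\},\qquad\beta,\kappa>0. \tag{7}$$

**Theorem 3.** *Consider network (1) with fixed positive rates, and let $\Gamma=\gamma_r+\gamma_p$.*

*(a) If (2) holds and $(v,\tau)$ has a finite limit $(\bar v,\bar\tau)$, then $\bar\tau>1/\Gamma$ and*
$$\Big(\bar v-\frac{\gamma_p}\Gamma\Big)\Big(\bar\tau-\frac1\Gamma\Big)\ge\frac1\theta+\frac{\gamma_p}{\Gamma^2}. \tag{8}$$

*(b) Fix $\eta,\delta>0$ and a point $(v_0,\tau_0)$ with $\tau_0>1/\Gamma$ that gives equality in (8). There are constants $k,\beta,\kappa>0$ such that the loop with feedback (7) is admissible for large $m$, and $(v,\tau)$ converges to a point within $\delta$ of $(v_0,\tau_0)$.*

The constitutive Fano factor is $1+k_p/\Gamma$. In this regime, the infimum of the settling-times at which the variance can be brought below its constitutive value is therefore
$$\frac1\Gamma+\frac{\Gamma/\theta+\gamma_p/\Gamma}{\gamma_r+k_p}.$$

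We next compare the true covariance with the closure (6). Define the *effective gains* $(\beta_e,k_e)$ as the pair minimizing $\operatorname{Var}(u+\beta_eX_2-k_eZ)$. This is statistical linearization under the true stationary law [11]. In [2] only $F$ is linearized in this way, and the nominal $k$ is kept.

**Theorem 4.** *For network (1), assume (2) and that $\Sigma/m$ converges. Then $R(\beta_e,k_e)$ is Hurwitz stable for large $m$, and*
$$\Sigma\succeq(1-o(1))\,\Sigma^{\rm cl}(\beta_e,k_e).$$

Thus, to leading order and at given effective gains, nonlinearity cannot lower the variance of any linear combination of $X_1$, $X_2$ and $Z$.

### Example - Gene expression network with slow annihilation

For fixed $k$, condition (2) says that $\eta\mu\to\infty$. If $\eta\mu$ stays constant, the bound can fail.

**Theorem 5.** *Consider network (1) with any fixed positive rates, and let $\delta>0$. There are constants $k,\beta,\kappa,\eta_0>0$ such that the loop with feedback (7) and $\eta=\eta_0/\mu$ is admissible for large $m$, and $(v,\tau)$ converges to a point with $\bar\tau>1/\Gamma$ and*
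$$\Big(\bar v-\frac{\gamma_p}\Gamma\Big)\Big(\bar\tau-\frac1\Gamma\Big)<\frac1\theta+\delta .$$

For $\delta<\gamma_p/\Gamma^2$, this design has a smaller limiting Fano factor than every fast-annihilation design with the same limiting settling-time. The excess over $\gamma_p/\Gamma$ can be reduced by a factor arbitrarily close to $1+\theta\gamma_p/\Gamma^2$. The designs that we construct have large $\bar\tau$.

### Example - Protein maturation and protein dimerization

Theorem 2 also covers the other two networks of [2], both with $\ell=3$, provided that (2) holds and $\Sigma/m$ converges.

For maturation, add $\boldsymbol X_2\xrightarrow{k_p'}\boldsymbol X_3\xrightarrow{\gamma_p'}\emptyset$ to (1). Then (5) holds with
$$q=\gamma_p',\qquad\Gamma=\gamma_r+\gamma_p+k_p'+\gamma_p'.$$

For dimerization, add $2\boldsymbol X_2\xrightarrow{\rho/m}\boldsymbol X_3$, $\boldsymbol X_3\xrightarrow{\gamma_d}2\boldsymbol X_2$ and $\boldsymbol X_3\xrightarrow{\gamma_d'}\emptyset$, the first with propensity $\rho X_2(X_2-1)/m$. The dimer balance gives $\rho\bar x_2^2=\gamma_d+\gamma_d'$. Hence (5) holds with
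$$q=\gamma_d+\gamma_d',\qquad\Gamma=\gamma_r+\gamma_p+q+4\sqrt{\rho q}.$$
We do not claim sharpness for these two networks.

## Discussion

The table summarizes the results for gene expression at large set-point.

| Annihilation | Infimum of $(\bar v-\gamma_p/\Gamma)(\bar\tau-1/\Gamma)$ |
|---|---|
| Fast, condition (2) | exactly $1/\theta+\gamma_p/\Gamma^2$ |
| Slow, $\eta\mu$ constant | at most $1/\theta$ |

The near-optimal linear designs suggest an interpretation of the two terms. The term $1/\theta$ is the counting noise of the integrator. The term $\gamma_p/\Gamma^2$ arises because the integrator takes a share $1/\tau$ of the total damping $\Gamma$, which leaves less for the fast mRNA–protein oscillation. Slow annihilation filters out the integral action at the frequency of that oscillation, and so avoids the second cost.

The theorems are asymptotic in $m$ and make no assertion about a given small set-point. They concern static feedback functions, so they do not cover derivative actions such as those in [4]. The sharp constants refer to the settling-time defined above. We have not determined the optimal trade-off under slow annihilation or for longer networks.

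## Supplementary Information

Throughout, $y=X_\ell-m$, $a^\pm=\max\{\pm a,0\}$, and $\|\cdot\|_p$ is the norm of $L^p(\pi)$.

### S1. Stationary balance and proof of Proposition 1

The total propensity has finite mean, so $\mathbb E Lf=0$ for bounded $f$. Truncate an arbitrary $f$ at $\pm n$ and let $n\to\infty$. Monotone convergence gives
$$\sum_j\mathbb E[\lambda_j(\Delta_jf)^+]=\sum_j\mathbb E[\lambda_j(\Delta_jf)^-]. \tag{S1}$$
Thus $\mathbb ELf=0$ whenever either side is finite. The choices $f=Z$, $Z^2$ and $Z_1$ give the known invariants $\mathbb EX_\ell=m$, $\operatorname{Cov}(X_\ell,Z)=m$ and $\eta\mathbb E[Z_1Z_2]=\mu$.

By ergodicity, $\mathbb E_xZ(t)\to\mathbb EZ$ in $L^2(\pi)$, and hence at every state in the support of $\pi$. Since $LZ=-\theta y$, it follows that $A_t(x)=\mathbb E_xZ(t)-\mathbb EZ$. In particular $\mathcal E(0)=2\mu$.

Evaluate $A_{T-s}$ at the state of the stationary process at time $s\in[0,T]$. This gives a square-integrable martingale that is absolutely continuous between its finitely many jumps. Its quadratic variation is the sum of its squared jumps, so
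$$\operatorname{Var}(Z)-\|A_T\|_2^2=\int_0^T\mathcal E(t)\,dt .$$
Letting $T\to\infty$ proves the proposition. ∎

### S2. The annihilation reaction

Put $z_0=\sqrt{\mu/\eta}$ and
$$g(z)=\tfrac12\Big(z+\sqrt{z^2+4z_0^2}\Big),\qquad\tilde g(z)=g(z)-z,\qquad \nu=Z_1-g(Z)=Z_2-\tilde g(Z).$$
Then $g\tilde g=z_0^2$, $0<g'<1$, $0<g''\le1/(4z_0)$, and $\nu\ge-\min\{g,\tilde g\}\ge-z_0$.

The annihilation propensity $\lambda_a=\eta Z_1Z_2$ satisfies $\lambda_a-\mu=\eta\nu(\nu+g+\tilde g)$. Since $\nu+g+\tilde g\ge\max\{g,\tilde g\}\ge z_0$,
$$\nu(\lambda_a-\mu)\ge\sqrt{\eta\mu}\;\nu^2. \tag{S2}$$
If $\lambda_a>4\mu$, then $\nu>\min\{g,\tilde g\}$, and so $1\le\min\{Z_1,Z_2\}<2\nu$. Hence
$$\text{annihilation decreases }\nu^2\text{ whenever }\lambda_a>4\mu. \tag{S3}$$

Let $\delta_+=g(Z+1)-g(Z)$ and $\delta_-=g(Z)-g(Z-1)$. The jumps of $\nu$ have size at most one, and
$$L\nu=\mu-\lambda_a+\theta y\delta_--\mu(\delta_+-\delta_-).$$
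Using $\nu\ge-z_0$ and $0\le\delta_+-\delta_-\le1/(4z_0)$, we obtain
$$L\nu^2\le-2\nu(\lambda_a-\mu)+2\theta|\nu y|+\tfrac32\mu+\theta X_\ell+\lambda_a. \tag{S4}$$
By (S3), the left side of (S1) is finite for $f=\nu^2$. Taking expectations in (S4), and using (S2) and Young's inequality, gives
$$\mathbb E\nu^2\le\frac{\theta^2\operatorname{Var}(X_\ell)}{\eta\mu}+\frac72\sqrt{\frac\mu\eta}. \tag{S5}$$
In particular, if (2) holds and $v$ is bounded, then $k^2\mathbb E\nu^2=o(m)$.

### S3. Proof of Theorem 2

**Step 1: auxiliary molecules.** Let $\epsilon_m=(1+k^2\mathbb E\nu^2)/m\to0$, and set $\gamma_0=\epsilon_m^{1/3}$ and $b=m\epsilon_m^{1/3}$. Let $\xi$ be an independent stationary birth–death process with birth rate $\gamma_0b$ and death rate $\gamma_0\xi$. Its law is Poisson with mean $b$. Put
$$Y=(X_1+\xi,X_2,\dots,X_d,Z),$$
and let $p$ be the law of $Y$. Annihilation does not move $Y$. We merge the birth of $\xi$ with the actuation reaction.

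To each reaction that moves $Y$ we attach a function $a_j\ge0$ on $\mathbb Z^{d+1}$ that approximates its propensity. The error is measured by $\mathbb E[(\lambda_j-a_j)^2/a_j]$, with $0/0=0$.

| Reaction | $\lambda_j$ | $a_j(Y)$ | Error |
|---|---|---|---|
| Actuation | $u+\gamma_0b$ | $F(X_\ell)+kg(Z)+\gamma_0b$ | $\le k^2\mathbb E\nu^2/(\gamma_0b)$ |
| Death of $\xi$ | $\gamma_0\xi$ | $\gamma_0b$ | $\gamma_0$ |
| Reactant $\boldsymbol X_1$ | $\rho_jX_1$ | $\rho_j((Y_1-b)^++1)$ | $O(b/m)$ |
| All others | $\lambda_j$ | $\lambda_j$ | $0$ |

Negative copy numbers in the argument of $a_j$ are replaced by zero.

In the third row, $|\lambda_j-a_j|\le\rho_j(|\xi-b|+1)$. On the event $X_1\ge\bar x_1m/2$, the function $a_j$ is at least a constant times $m$. The complement of this event has probability $O(1/m)$ and is independent of $\xi$. This proves the stated bound. All errors therefore tend to zero. In each row we also have $\mathbb E|\lambda_j-a_j|=o(\sqrt m)$.

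**Step 2: entropy balance.** Minimizing over $\omega>0$ and using $\log x\le x-1$ gives
$$-\lambda\log\omega+a(\omega-1)\ge-(\lambda-a)^2/a.$$
Let $s_j$ be a bounded function of $Y$, and let $r_j=p(Y+\zeta_j)/p(Y)$, which is positive wherever $\lambda_j>0$. With $\omega=r_je^{s_j}$ and the convention $0\log0=0$, we get
$$-\lambda_j\log r_j\ge\lambda_js_j+a_j-a_je^{s_j}r_j-(\lambda_j-a_j)^2/a_j. \tag{S6}$$
A shift of the summation variable gives $\mathbb E[a_je^{s_j}r_j]\le\mathbb E[(a_je^{s_j})(Y-\zeta_j)]$. Thus the right side of (S6) is integrable. Now (S1), applied to $f=-\log p(Y)$, shows that each left side is integrable and that their expectations sum to zero. Hence
$$\sum_j\mathbb E\big[\lambda_js_j+a_j-(a_je^{s_j})(Y-\zeta_j)\big]\le o(1). \tag{S7}$$

**Step 3: passage to the limit.** Let $U=(Y-\mathbb EY)/\sqrt m$. Along a subsequence, $U$ converges in law to some $U_\infty$ with $\mathbb E[U_\infty U_\infty^T]\preceq\bar\Sigma$.

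Take $s_j=t_j(U)/\sqrt m$ with $t_j\in C_c^\infty$, and write $\hat s_j=s_j(Y-\zeta_j)$. The $j$th integrand in (S7) is
$$(\lambda_j-a_j)s_j+a_j(1+s_j-e^{\hat s_j})+\big(a_j(Y)-a_j(Y-\zeta_j)\big)e^{\hat s_j}.$$
The first term has mean $o(1)$.

The third term vanishes for the controller reactions and for the death of $\xi$, because $a_j$ does not depend on the coordinate that moves. This is why no regularity of $F$ is needed. For a reaction of the controlled network, the third term is bounded by $C(1+|X|/m)$. It converges in $L^1$ to the derivative of the deterministic rate at $\bar x$ in the direction $\zeta_j$. These derivatives sum to $-\Gamma$.

For the second term, Taylor's formula gives, uniformly in $Y$,
$$1+s_j-e^{\hat s_j}=m^{-1}\big(\zeta_j\cdot\nabla t_j-\tfrac12t_j^2\big)(U)+O(m^{-3/2}).$$
We claim that, for every $j$ and every $\varphi\in C_c^\infty$,
$$m^{-1}\mathbb E[(\lambda_j-\mathbb E\lambda_j)\varphi(U)]\to0. \tag{S8}$$
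For every reaction except actuation, this holds because $\lambda_j/m$ converges in $L^1$ to a constant. To treat actuation, let $\tilde\varphi$ be the integral of $\varphi$ in its first variable, starting from $-\infty$. This function and its derivatives are bounded. From $\mathbb EL\tilde\varphi(U)=0$ and $\sum_j\mathbb E[\lambda_j]\zeta_j=0$ we obtain
$$m^{-1}\sum_j\mathbb E[(\lambda_j-\mathbb E\lambda_j)\,\zeta_j\cdot\nabla\tilde\varphi(U)]=O(m^{-1/2}).$$
All terms other than the actuation term tend to zero, so that term does too. This proves (S8).

Writing $\bar\lambda_j=\lim\mathbb E\lambda_j/m$, we conclude that
$$\sum_j\bar\lambda_j\,\mathbb E\big[(\zeta_j\cdot\nabla t_j-\tfrac12t_j^2)(U_\infty)\big]\le\Gamma .$$

**Step 4: linear test functions.** Let $M$ be a symmetric matrix. Take $t_j(x)=\varphi(x/n)\,\zeta_j^TMx$, where $\varphi\in C_c^\infty$ equals one near the origin. As $n\to\infty$, dominated convergence gives
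$$\operatorname{tr}(\bar QM)-\tfrac12\operatorname{tr}(\bar QM\bar\Sigma M)\le\Gamma.$$
If $\bar\Sigma x=0$ for some $x\neq0$, large multiples of $M=xx^T$ contradict this inequality. So $\bar\Sigma$ is invertible, and $M=\bar\Sigma^{-1}$ gives (4).

Finally, let $M$ be the inverse of the $(X_\ell,Z)$ block of $\bar\Sigma$, padded with zeros. The corresponding block of $\bar Q$ is $\operatorname{diag}(2q,2\theta)$. By (3),
$$\frac{\theta(q\bar\tau+\bar v)}{\theta\bar v\bar\tau-1}\le\Gamma,\qquad\text{that is,}\qquad \bar v\Big(\bar\tau-\frac1\Gamma\Big)\ge\frac1\theta+\frac{q\bar\tau}\Gamma .$$
This gives $\bar\tau>1/\Gamma$ and (5). ∎

### S4. Proofs of Theorem 3(a) and Theorem 4

**Proof of Theorem 3(a).** We modify Section S3 so that the variance of $X_1$ is never used. Keep $b$, but take $\gamma_0=\gamma_r$, and merge the death of $\xi$ with mRNA degradation. The merged propensity is $\gamma_rY_1$, so it needs no approximation. Let $U$ contain only the scaled coordinates $(X_2,Z)$, and take $s_j=0$ for the two reactions that move $Y_1$.

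Only the error for translation needs a new estimate. We absorb it using the opposite reaction, protein degradation. For $\lambda,a\ge0$ and $a'>0$,
$$-\lambda\log\omega+a(\omega-1)+a'(\omega\log\omega-\omega+1)\ge-\frac{(\lambda-a)^2}{2a'}. \tag{S9}$$
Indeed, for $\omega\ge1$ the left side is at least $(a-\lambda)\log\omega+\frac12a'\log^2\omega$. For $\omega\le1$ it is at least $(\lambda-a)(1-\omega)+\frac12a'(1-\omega)^2$.

Let $\lambda,a,r,s$ refer to translation. After a shift of the summation variable, protein degradation contributes $\mathbb E[\gamma_p(X_2+1)r\log r]$ to the entropy balance. Apply (S9) with $\omega=re^s$ and $a'=\gamma_p(X_2+1)e^{-s}$. The two reactions together then contribute at least
$$\mathbb E\big[\lambda s+a-ae^{\hat s}\big]+\gamma_p\mathbb E\big[X_2(1-\hat s)-(X_2+1)e^{-s}\big]-\mathbb E\frac{e^s(\lambda-a)^2}{2\gamma_p(X_2+1)}.$$
The first two expectations are the corresponding terms of (S7), with test function $-\hat s$ for degradation. By independence and Chebyshev's inequality, the last one is at most
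$$C\,\mathbb E(|\xi-b|+1)^2\;\mathbb E\frac1{X_2+1}=O(b/m).$$

Thus (S7) holds, provided that the limiting test functions for translation and protein degradation are opposite. The test functions of Step 4 have this property. Among the four reactions that move $U$, all but translation have $\lambda_j/m$ converging in $L^1$. For translation, (S8) follows from the argument used for actuation, now integrating in the $X_2$ variable. Steps 3 and 4 therefore apply with $\bar Q=\operatorname{diag}(2\gamma_p,2\theta)$ and $\Gamma=\gamma_r+\gamma_p$. They give (8). ∎

**Proof of Theorem 4.** The residual $\tilde u=u+\beta_eX_2-k_eZ$ is uncorrelated with $X_2$ and $Z$. With $R=R(\beta_e,k_e)$ and $\delta_m=2\operatorname{Cov}(\tilde u,X_1)/m$, the exact second-moment equations are therefore
$$R\Sigma+\Sigma R^T+Q+m\delta_me_1e_1^T=0 .$$
Multiply by $\Sigma^{-1}$ and take traces. By Theorem 2,
$$\delta_m\longrightarrow\frac{2\Gamma-\operatorname{tr}(\bar Q\bar\Sigma^{-1})}{(\bar\Sigma^{-1})_{11}}\ge0 .$$
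Hence $Q+m\delta_me_1e_1^T\succeq(1-o(1))Q\succ0$ for large $m$. Since $\Sigma\succ0$, Lyapunov's theorem shows that $R$ is Hurwitz stable. Then
$$\Sigma=\int_0^\infty e^{Rt}(Q+m\delta_me_1e_1^T)e^{R^Tt}\,dt\succeq(1-o(1))\Sigma^{\rm cl}(\beta_e,k_e).\qquad∎$$

### S5. Stability of the high-gain designs

Consider network (1) and put $\Pi=\gamma_r\gamma_p$. Given $K>0$, $B>\Pi$ and $0<\sigma<\Pi$, use feedback (7) with
$$k=\frac K{\theta k_p},\qquad\beta=\frac{B-\Pi}{k_p},\qquad\kappa=\frac{\Pi-\sigma}{B-\Pi}.$$
Let $\alpha=K/\sigma$ and $\bar z=\mu/\alpha$, and define $z_*$ by $g(z_*)=\bar z$. Introduce
$$w=k_pX_1-\gamma_pX_2,\qquad h=kk_pg(Z)-\sigma m,\qquad n=kk_p\nu,$$
$$f(y)=\Pi y+(B-\Pi)\min\{y,\kappa m\}.$$
Then $h(z_*)=0$, $0<\theta h'\le K$, and
$$Ly=w,\qquad Lw=-\Gamma w-f(y)+h+n,\qquad LZ=-\theta y. \tag{S10}$$

**Lemma 6.** *Fix $K>0$ and $B_0>\max\{\Pi,K/\Gamma\}$. There is $\sigma\in(0,\Pi)$ such that the following holds for every $B\ge B_0$ and $\eta_1>0$. For large $m$ and all $\eta\in[\alpha^2/\mu,\eta_1]$, the loop is admissible, and $y$, $w$, $\nu$ and $Z-z_*$ have $L^4$ norms $O(\sqrt m)$.*

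The independence of $\sigma$ from $B$ will be needed for Theorem 5.

**Proof.** The chain is irreducible on $\mathbb Z_{\ge0}^4$. Indeed, from any state the reference, actuation and translation reactions can produce arbitrarily many mRNAs and proteins. The controller counts can then be set at will, and the surplus degraded.

For a function of $(y,w,Z,\nu^2)$, a dot denotes its derivative along the vector field (S10), supplemented by $(\nu^2)^{\displaystyle\cdot}=-2\alpha\nu^2+2\theta|\nu y|$. For $N=n^2/\alpha$ this gives
$$\dot N\le-n^2+\sigma^2y^2.$$
Let $\Phi(y)=\int_0^yf$. Then $\Pi y^2\le yf$ and $yf/2\le\Phi\le yf$. For $0<a<\Gamma$, define
$$E_a=\tfrac12w^2+\Phi+a\big(yw+\tfrac12\Gamma y^2\big).$$
This function is at least $\Phi$, and is comparable to $w^2+yf$ uniformly in $B$. Its derivative is
$$\dot E_a=-(\Gamma-a)w^2-ayf+(h+n)(w+ay).$$

Choose $\varepsilon>0$ with $K+2\varepsilon\Gamma^2<(\Gamma-2\varepsilon)B_0$. We require $\sigma\le\min\{K,\Pi/2\}$, so that $N\le n^2$. The constants $c_1,c_2,C_1,C_2,C_3$ below do not depend on $B,\sigma,\eta,m$.

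**Step 1: large excursions.** The polynomial $s^3+\Gamma s^2+Bs+K$ is positive at $0$ and negative at $-(\Gamma-2\varepsilon)$. It therefore has a root $-r$ with $0<r<\Gamma-2\varepsilon$. Put
$$I=kk_pZ-\sigma m,\qquad\psi=I-r\big(w+(\Gamma-r)y\big).$$
We have $h+n\ge I$, $f(y)\le By$ and $rB-K=r^2(\Gamma-r)$. Hence
$$\dot\psi=-Ky+r^2w+rf-r(h+n)\le-r\psi. \tag{S11}$$
The lower bound on $\eta$ gives $z_0\le\bar z$. Together with $z^+\le g(z)\le z^++z_0$, this yields $|h-I^+|\le\sigma m$.

Define
$$H=E_\varepsilon+\frac{\Gamma-r+\varepsilon}{2K}(I^+)^2+C_1N.$$
Using $\dot I=-Ky$ and $(\Gamma-r)y=(I-\psi)/r-w$, we find
$$\begin{aligned}\dot H\le{}&-(\Gamma-\varepsilon)w^2+2I^+w-\frac{(I^+)^2}{\Gamma-2\varepsilon}-\varepsilon yf\\&+\frac{I^+\psi^+}r+(\sigma m+|n|)\,|w+\varepsilon y|+C_1(\sigma^2y^2-n^2).\end{aligned}$$
The first three terms form a negative definite quadratic form in $(w,I^+)$. Choose $C_1$ large and then $\sigma$ small. Young's inequality gives
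$$\dot H\le-c_1H+C_2\sigma^2m^2+C_2(\psi^+/r)^2. \tag{S12}$$

**Step 2: moderate excursions.** Let $y_0=\Pi m/(2B_0)$. For $y\le y_0$ we have $yf\ge B_0y^2$. Put $G=\theta^{-1}\int_{z_*}^Zh$, so that $h^2\le2KG$ and $\dot G=-hy$. With $\Gamma'=\Gamma-\varepsilon$, define
$$V_0=E_{\Gamma'}+\Gamma'G-hy+C_3N.$$
This is a variant of Barbashin's function for third-order equations [12]. It satisfies
$$\dot V_0\le-\varepsilon w^2-\Gamma'yf+Ky^2+n(w+\Gamma'y)+C_3(\sigma^2y^2-n^2).$$
Since $K<\Gamma'B_0$, choosing $C_3$ large and then $\sigma$ small gives
$$\dot V_0\le-c_2(y^2+w^2+n^2)+\Gamma'B_0y^2\mathbf 1_{y>y_0}.$$
Set $H_0=\Pi y_0^2/4$, and require also that $C_2\sigma^2m^2\le c_1H_0/2$. We now fix $\sigma$, which is independent of $B$. From here on, positive constants $c,C$ may depend on $B,\sigma,\eta_1$, but not on $m$ or $\eta$.

Let $D=y^2+w^2+n^2+h^2$. The derivative of $-hw$ is at most $-h^2/2+C(y^2+w^2+n^2)$. Moreover, $h^2\le2KG$ and $K<\Gamma'B_0$ imply
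$$\Gamma'G-hy+\tfrac12B_0y^2\ge c(G+y^2).$$
For small $\varepsilon'>0$, the function $V=V_0-\varepsilon'hw$ therefore satisfies
$$\dot V\le-cD+Cy^2\mathbf 1_{y>y_0},\qquad V\ge c(D+G)-Cy^2\mathbf 1_{y>y_0}. \tag{S13}$$

**Step 3: combining the two functions.** Let $\chi(H)=(H-H_0)^2/H$ for $H\ge H_0$, and $\chi(H)=0$ otherwise. If $y>y_0$, then $H\ge\Pi y^2/2\ge2H_0$, so $\chi(H)\ge H/4$ and $\chi'(H)\ge3/4$. Define
$$\mathcal U=m+V+C_4\chi(H)+C_5(\psi^+)^2.$$
Since $I^+\le h^+$, both $H$ and $(\psi^+)^2$ are at most $CD$. Choose $C_4$ large and then $C_5$ large. By (S11)–(S13),
$$\dot{\mathcal U}\le-cD,\qquad c(m+D+G)\le\mathcal U\le C(m+D+G).$$
The derivative of $\mathcal U$ with respect to $\nu^2$ is nonnegative and bounded.

**Step 4: jumps.** Let $\hat L$ be the generator in which $\lambda_a$ is replaced by
$$\hat\lambda_a=\min\{\lambda_a,4\mu+\alpha|\nu|\}.$$
By (S3), $L\mathcal U^5\le\hat L\mathcal U^5$. Also $\nu(\hat\lambda_a-\mu)\ge\alpha\nu^2$. This follows from (S2) when $\hat\lambda_a=\lambda_a$, and from $\nu>0$ otherwise. Inequality (S4) holds for $\hat L$ with $\hat\lambda_a$ in place of $\lambda_a$.

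The total rate of $\hat L$ is $\Lambda\le C(m+\sqrt D)$. Each reaction changes $y,w,Z,\nu$ by $O(1)$. Hence
$$|\Delta_j\mathcal U|\le C\sqrt{\mathcal U},\qquad|\Delta_jH|\le C(1+\sqrt H).$$
The functions $V$, $H$ and $(\psi^+)^2$ are continuously differentiable, and affine in $\nu^2$. Their piecewise second derivatives are bounded, except for terms of size $|h''|(|y|+|w|)$. These are at most $C\sqrt{D/m}$, because $\eta\le\eta_1$. Finally, $\chi''(H)\le2/\max\{H,H_0\}$. Taylor's formula and (S4) now give
$$\hat L\mathcal U\le\dot{\mathcal U}+C\Lambda\big(1+\sqrt{D/m}\big),\qquad \hat L\mathcal U^5\le5\mathcal U^4\hat L\mathcal U+C\Lambda\mathcal U^4.$$
For large $m$, Young's inequality yields $L\mathcal U^5\le\mathcal U^4(Cm-cD)$.

Since $z=g-z_0^2/g$, we have $g'\ge1/5$ wherever $g\ge\bar z/2$. Therefore $|h|\ge c\min\{|Z-z_*|,m\}$. It follows that
$$D+m\ge c\min\{\mathcal U,m^2\},\qquad|Z-z_*|\le C\big(\sqrt{\mathcal U}+\mathcal U/m\big).$$
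So $\mathcal U$ has finite sublevel sets and, for large $m$,
$$L\mathcal U^5\le Cm^5-m\,\mathcal U^4.$$

We use the Foster–Lyapunov criterion [13] in the following form. If an irreducible chain satisfies $LW_1\le C-W_2$, where $W_1,W_2\ge0$ have finite sublevel sets, then it is nonexplosive and positive recurrent, and $\mathbb EW_2\le C$. Here it gives $\mathbb E\mathcal U^4\le Cm^4$, which proves the lemma. ∎

### S6. Proofs of Theorem 3(b) and Theorem 5

**Proof of Theorem 3(b).** Take $B>\Pi$ and $K=B/\tau_0<\Gamma B$. Apply Lemma 6 with $B_0=B$ and the given $\eta$. We can write
$$Lw=-\Gamma w-By+\frac K\theta(Z-\bar z)+(B-\Pi)(y-\kappa m)^++\frac K\theta Z_2 .$$
The last two terms are $o(\sqrt m)$ in $L^2$. For the first,
$$\|(y-\kappa m)^+\|_2\le\|y\|_4^2/(\kappa m)=O(1).$$
For the second, write $Z_2=\nu+\tilde g(Z)$. By (S5), $\|\nu\|_2=O(m^{1/4})$. Also $\tilde g(Z)\le2z_0^2/\bar z+(\bar z/2-Z)^+$, which is $O(1)$ in $L^2$ because $z_*=\bar z-O(1)$.

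Hence $\Sigma$ satisfies (6) up to an error $o(m)$. The characteristic polynomial of $R(\beta,k)$ is $s^3+\Gamma s^2+Bs+K$, which is Hurwitz stable. So $\Sigma=\Sigma^{\rm cl}(\beta,k)+o(m)$. Solving (6) and using Proposition 1 gives
$$\bar v=\frac{\gamma_pB+\Pi(\gamma_r+k_p)+\Gamma K/\theta}{\Gamma B-K},\qquad\bar\tau=\frac{B+\theta(\Gamma\bar v-\gamma_p)}K .$$
The first expression is the variance formula of [2]. As $B\to\infty$ with $K=B/\tau_0$,
$$\bar\tau\to\tau_0,\qquad\bar v\to\frac{\gamma_p\tau_0+\Gamma/\theta}{\Gamma\tau_0-1}=v_0.$$
A sufficiently large fixed $B$ proves the claim. ∎

**Proof of Theorem 5.** Fix $K$ and $B_0$, and take $\sigma$ from Lemma 6. Let $B\ge B_0$ and $\eta=\alpha^2/\mu$. Then $z_0=\bar z$ and $z_*=0$.

Put $\varrho=(Z_1+Z_2)/2-\bar z$. By the lemma, $\|\varrho\|_4=O(\sqrt m)$. Since
$$\eta Z_1Z_2=\mu+2\alpha\varrho+\eta(\varrho^2-Z^2/4),$$
we have, up to remainders that are $O(1)$ in $L^2$,
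$$Ly=w,\quad Lw=-\Gamma w-By+\frac K\theta\Big(\frac Z2+\varrho\Big),\quad LZ=-\theta y,\quad L\varrho=\frac\theta2y-2\alpha\varrho .$$
In these coordinates, the nonzero entries of the symmetric noise matrix, divided by $m$, are
$$Q_{yy}=2\gamma_p,\quad Q_{yw}=-2\gamma_p^2,\quad Q_{ww}=2k_p\Pi+2\gamma_p^3,\quad Q_{ZZ}=2\theta,\quad Q_{\varrho\varrho}=\tfrac32\theta.$$

Let $C_{ab}$ be subsequential limits of $\operatorname{Cov}(a,b)/m$, and put $x=C_{y\varrho}$. The second-moment equations for $yy$, $ZZ$, $yZ$, $y\varrho$, $Z\varrho$, $\varrho\varrho$ and $yw$ give, in this order,
$$C_{yw}=-\gamma_p,\qquad C_{yZ}=1,\qquad C_{wZ}=\theta\bar v,\qquad C_{w\varrho}=2\alpha x-\frac{\theta\bar v}2,$$
$$C_{Z\varrho}=\frac{\theta(1-2x)}{4\alpha},\qquad C_{\varrho\varrho}=\frac{\theta(3+2x)}{8\alpha},\qquad C_{ww}=B\bar v-\frac K\theta\Big(\frac12+x\Big)-\Gamma\gamma_p+2\gamma_p^2 .$$
The equations for $ww$, $w\varrho$ and $wZ$ then become
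$$\begin{aligned}B(\Gamma\bar v-\gamma_p)&=\Pi(\gamma_r+k_p)+\frac{\Gamma K}{2\theta}+\frac K\theta(\Gamma+2\alpha)x,\\ \big(B+2\alpha(\Gamma+2\alpha)\big)x&=\frac\theta2\big((\Gamma+2\alpha)\bar v-\gamma_p\big)+\frac K{2\alpha},\\ \frac{K\bar\tau}2&=B+\theta(\Gamma\bar v-\gamma_p)-\frac{K(1-2x)}{4\alpha}.\end{aligned}$$
For large $B$ this linear system has a unique solution, so $(v,\tau)$ converges along the whole sequence.

Because $\alpha$ does not depend on $B$, we have $x=O(1/B)$ as $B\to\infty$, and
$$\bar v-\frac{\gamma_p}\Gamma=\frac1B\Big(\frac{\Pi(\gamma_r+k_p)}\Gamma+\frac K{2\theta}\Big)+O(B^{-2}),\qquad\bar\tau=\frac{2B}K+O(1).$$
Therefore
$$\Big(\bar v-\frac{\gamma_p}\Gamma\Big)\Big(\bar\tau-\frac1\Gamma\Big)\longrightarrow\frac1\theta+\frac{2\Pi(\gamma_r+k_p)}{\Gamma K}.$$
Choosing first $K$ and then $B$ sufficiently large proves the theorem, with $\eta_0=\alpha^2$. ∎
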